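# On the Limits of Tractable SHAP Explanations under Markovian Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Marzouk and de la Higuera showed that conditional SHAP scores of weighted automata and decision trees can be computed in polynomial time under Markov chains, and asked which other models have this property. We answer the question for every class of models that is closed under inserting ignored or fixed positions. For such a class, SHAP under Markov chains is polynomial-time equivalent to computing expectations under *hidden* Markov models. Over the binary alphabet, the equivalence holds for each single homogeneous chain with positive entries and dependent symbols, however weak the dependence. Under each such chain, SHAP is #P-hard for deterministic decomposable circuits, and even for a family of circuits whose conditional expectations are all tractable. Finally, we show unconditionally that the number of calls to width-$d$ automata needed to obtain one score on a sequence of length $n$ is $2^{\Theta(n/d)}$, up to a factor $n$.

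## 1 Introduction

The SHAP score (Lundberg and Lee, 2017) averages exponentially many conditional expectations of a model. When features are independent, its complexity is well understood. Van den Broeck et al. (2021) proved that computing it is equivalent to computing the expected value of the model. In particular it is tractable for deterministic decomposable (d-D) circuits, as shown also by Arenas et al. (2023). Related equivalences are known for other power indices under independence (Barceló et al., 2025), and for Shapley values of Boolean functions without a background distribution (Kara et al., 2024).

Marzouk and de la Higuera (2024) went beyond independence. They showed that SHAP is tractable under Markov chains for weighted automata (WAs), disjoint DNFs and decision trees. They left other model families open, and singled out d-D circuits.

Existing lower bounds do not settle their question. Conditional SHAP is hard for simple models under naive Bayes and empirical distributions (Van den Broeck et al., 2021), and under hidden Markov models, or HMMs (Marzouk et al., 2025a). Marginal SHAP is hard for general tensor networks, for which counting is already hard (Marzouk et al., 2025b). Expectations and products are hard for pairs of circuits with incompatible structures (Khosravi et al., 2019; Vergari et al., 2021), but there both circuits are part of the input.

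The algorithm of Marzouk and de la Higuera uses one property of the model: it can be multiplied by an arbitrary WA and then summed. This looks like far more than is needed. A binary chain has one bit of memory, and the independent case suggests that expectations under Markov chains should be enough. We show that the full property is necessary. The division in the definition of conditional expectation lets one fixed two-state chain simulate every weighted automaton.

We prove three results.

1. For every model class closed under padding, SHAP under Markov chains is equivalent to taking inner products with arbitrary WAs, and to computing expectations under HMMs. A single fixed chain is already as hard as all of them (section 3).
2. Under every fixed homogeneous binary chain with positive entries and dependent symbols, SHAP is #P-hard for d-D circuits. This holds for a family whose conditional expectations are tractable under all Markov chains, so the equivalence of Van den Broeck et al. does not extend to Markov chains unless $\#\mathrm P\subseteq\mathrm{FP}$. When the scope of each gate is a union of $k$ intervals, the optimal exponent is $\Theta(k)$ under the Exponential Time Hypothesis (section 4).
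3. With no complexity assumption, polynomially many inner products with WAs determine a SHAP score if and only if the automata may have width $\Omega(n/\log n)$ (section 5).

## 2 Background

Fix a finite alphabet $\Sigma$ containing $0$ and $1$. We write $[n]=\{1,\dots,n\}$, and $\mathbf 1[\cdot]$ for the indicator of a condition. All numbers are rationals written in binary. Reductions are polynomial-time Turing reductions.

• **Models.** A model describes a function $f:\Sigma^n\to\mathbb Q$, and its size is at least $n$. We assume that the values of $f$ can be written over a common denominator with polynomially many bits, as is the case for classifiers and WAs. We write
$$\langle f,h\rangle=\sum_{x\in\Sigma^n}f(x)h(x).$$

• **Patterns and padding.** A pattern is a word $p\in(\Sigma\cup\{\#\})^N$. The set $L_p$ consists of the words of $\Sigma^N$ that agree with $p$ wherever $p$ is not $\#$. Given positions $r_1<\dots<r_n$ at which $p$ is $\#$, the corresponding *padding* of $f$ is
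$$\tilde f(x)=f(x_{r_1}\cdots x_{r_n})\cdot\mathbf 1[x\in L_p],\qquad x\in\Sigma^N .$$
A class $\mathcal M$ is *closed under padding* if a model in $\mathcal M$ for $\tilde f$ can be built in polynomial time from one for $f$. For Boolean models, this means adding unused variables and conjoining literals on fresh variables. Decision trees, disjoint DNFs, CNFs, ordered binary decision diagrams (OBDDs), d-D circuits and WAs are all closed under padding.

• **Markovian distributions.** An element of $\mathtt{MARKOV}$ is given by an initial law $P_{init}$ and one transition matrix per position, all with positive entries.

**Definition 2.1.** A chain $P\in\mathtt{MARKOV}$ is *sticky* if there are a positive distribution $\pi$ and a number $\lambda\ne0$ such that every transition matrix equals
$$P(b\mid a)=\lambda\,\mathbf 1[a=b]+(1-\lambda)\pi(b).$$

Sticky chains exist over every alphabet. Over $\{0,1\}$, every homogeneous chain has this form with $\lambda=1-P(1\mid0)-P(0\mid1)$, and $\lambda=0$ exactly when the symbols are independent. So **every homogeneous binary chain in $\mathtt{MARKOV}$ with dependent symbols is sticky**.

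Positivity of the off-diagonal entries gives $\lambda<1$. Positivity of $P(a\mid a)$ for a letter with $\pi(a)\le1/2$ gives $\lambda>-1$. Hence the integer powers of $\lambda$ are distinct. By induction, the $m$-step transition probabilities are
$$P^m(b\mid a)=\pi(b)+\big(\mathbf 1[a=b]-\pi(b)\big)\lambda^m. \tag{1}$$

### 2.1 Weighted automata

Since the length $n$ is given, we let transition matrices depend on the position. A WA of *width* $d$ consists of vectors $\alpha,\beta\in\mathbb Q^d$ and matrices $A_{j,\sigma}\in\mathbb Q^{d\times d}$. It computes
$$f_A(x)=\alpha^TA_{1,x_1}\cdots A_{n,x_n}\beta .$$
Storing the position in the state turns it into an ordinary WA with $(n+1)d$ states.

• **Problem:** $\mathtt{INNER}(\mathcal M)$
**Instance:** A model $f\in\mathcal M$ and a WA $A$.
**Output:** $\langle f,f_A\rangle$.

For a class $\mathcal P$ of distributions, $\mathtt{EXP}(\mathcal M,\mathcal P)$ is the problem of computing $\mathbb E_P[f]$, given $f\in\mathcal M$ and $P\in\mathcal P$. Let $\mathtt{HMM}$ be the class of hidden Markov models with any number of states. The next fact is standard, and appendix A recalls its proof.

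**Lemma 2.2.** *For every class $\mathcal M$, the problems $\mathtt{INNER}(\mathcal M)$ and $\mathtt{EXP}(\mathcal M,\mathtt{HMM})$ are equivalent.*

### 2.2 The SHAP score

For $w\in\Sigma^n$ and $S\subseteq[n]$, let $P(w_S)$ be the probability of the event $X_S=w_S$, and let $V(S)=\mathbb E_P[f(X)\mid X_S=w_S]$. Then
$$\mathrm{SHAP}(f,w,i,P)=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(V(S\cup\{i\})-V(S)\big). \tag{2}$$

• **Problem:** $\mathtt{SHAP}(\mathcal M,\mathcal P)$
**Instance:** A model $f\in\mathcal M$, a word $w$, a position $i$ and $P\in\mathcal P$.
**Output:** $\mathrm{SHAP}(f,w,i,P)$.

In $\mathtt{SHAP}(\mathcal M,\{P\})$ the distribution is fixed, so a reduction cannot encode anything in it.

## 3 The problems $\mathtt{SHAP}(\mathcal M,\{P\})$ and $\mathtt{EXP}(\mathcal M,\mathtt{HMM})$ are equivalent

**Theorem 3.1.** *Let $\mathcal M$ be closed under padding, and let $P$ be any fixed sticky chain. The following problems are polynomial-time equivalent:*
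$$\mathtt{SHAP}(\mathcal M,\{P\}),\qquad \mathtt{SHAP}(\mathcal M,\mathtt{MARKOV}),\qquad \mathtt{INNER}(\mathcal M),\qquad \mathtt{EXP}(\mathcal M,\mathtt{HMM}).$$

The alphabet is the same in all four problems, so hidden states cannot be written into the letters.

The first problem is a special case of the second, and the last two are equivalent by lemma 2.2. Two steps remain.

1. *$\mathtt{SHAP}(\mathcal M,\mathtt{MARKOV})$ reduces to $\mathtt{INNER}(\mathcal M)$.* This is the argument of Marzouk and de la Higuera (2024), restated for an arbitrary model.
2. *$\mathtt{INNER}(\mathcal M)$ reduces to $\mathtt{SHAP}(\mathcal M,\{P\})$.* This is the new direction. We (a) put the automaton in a normal form, (b) encode it in a padding, (c) recover a rational function by varying the gaps of the padding, and (d) read the inner product from a pole of this function.

### 3.1 Step 1: From SHAP scores to inner products

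**Lemma 3.2.** *For $P\in\mathtt{MARKOV}$, a SHAP score of any $f$ can be computed in polynomial time from the inner products of $f$ with $n$ automata of width $|\Sigma|(n+1)$, which can be built in polynomial time.*

*Proof.* For $t\in\mathbb Q$, put
$$h_t(x)=\sum_{S\subseteq[n]\setminus\{i\}}t^{|S|}\big(P(x\mid w_{S\cup\{i\}})-P(x\mid w_S)\big).$$
We have $P(x\mid w_S)=P(x)\mathbf 1[x_S=w_S]/P(w_S)$. By the Markov property, $P(w_S)$ is a product over consecutive elements of $S$.

An automaton for $h_t$ therefore guesses the coalition. It remembers the last letter read and the last selected position $j'$, if there is one. At position $j$ it multiplies by the probability of $x_j$ given the last letter, and then takes one of two actions.

- It skips $j$. The weight is $1$, or $-1$ if $j=i$.
- It selects $j$, which requires $x_j=w_j$. The weight is $t/P(X_j=w_j\mid X_{j'}=w_{j'})$. The conditioning is omitted for the first selection, and $t$ is replaced by $1$ if $j=i$.

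Now $\langle f,h_t\rangle$ is a polynomial in $t$ of degree less than $n$. Its coefficient of $t^s$ is the sum of the differences in (2) over $|S|=s$. So $n$ values of $t$ determine the score. ∎

### 3.2 Step 2: From inner products to SHAP scores under a fixed chain

Fix a sticky chain $P$, a model $f$ and an automaton $A$.

The idea is as follows. A conditional expectation is a ratio. Suppose the padded model requires long runs of zeros between certain short blocks. For coalitions inside the blocks, the numerator does not depend on where the blocks are, but the denominator does, through (1). Interpolation then lets us evaluate the ratio at impossible distances. At distance zero, two different letters have joint probability zero, which creates a pole. We arrange that the coalitions with the most poles are the runs of the automaton.

#### 3.2.1 Step 2.a: A normal form for the automaton

Given letters $u_1,\dots,u_m\in\Sigma\setminus\{0\}$, define for $\ell\in[m]$ and $\sigma\in\Sigma$
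$$\psi_\ell(\sigma)=\frac{P^{2\ell}(u_\ell\mid0)\;P^{2m+1-2\ell}(\sigma\mid u_\ell)\;P(0\mid\sigma)}{\pi(u_\ell)},\qquad \Psi_\sigma=\operatorname{diag}\big(\psi_1(\sigma),\dots,\psi_m(\sigma)\big). \tag{3}$$

**Lemma 3.3.** *In polynomial time one can find $m$, letters $u_1,\dots,u_m$, a rational $c\neq0$ and a factorization*
$$f_A(x)=c\cdot D_1(x)\,C_1\,D_2(x)\,C_2\cdots C_{T-1}\,D_T(x) \tag{4}$$
*with the following properties.*

- *Each $C_k$ is an $m_k\times m_{k+1}$ matrix with entries in $\{-1,0,1,2\}$, and $m_1=m_T=1$.*
- *There are indices $1<k_1<\dots<k_n<T$ with $m_{k_j}=m$ and $D_{k_j}(x)=\Psi_{x_j}$.*
- *Every other $D_k(x)$ is an identity matrix.*

The proof is in appendix B. We say that the index $k_j$ *reads* $x_j$, and that the other indices are *silent*.

#### 3.2.2 Step 2.b: Construction of the padded instance

We build a pattern $p$ and a word $w$ from a left-to-right list of *items*. An item is a block of consecutive positions, and is either a bank or a node.

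• **Banks.** There is one bank for each $k\in[T]$, in increasing order. Bank $k$ has $2m_k+1$ positions, with offsets $1,\dots,2m_k+1$. The position with offset $2\ell$ is its *port* $\ell$.

- If $k$ is silent, both $p$ and $w$ equal $1$ throughout the bank.
- If $k$ reads $x_j$, then $p$ equals $\#$ throughout the bank, and the last position of the bank is $r_j$. The word $w$ has the letter $u_\ell$ at port $\ell$, and $1$ at the other positions.

• **Nodes.** A node is a single position at which both $p$ and $w$ equal $0$. It is attached to one port of one bank. It is either an *entry*, placed to the left of that bank, or an *exit*, placed to its right. Each exit $v$ has a sign $\varepsilon(v)=\pm1$.

Place one entry before bank 1 and one exit of sign $+1$ after bank $T$. Each is attached to the only port of its bank.

Between banks $k$ and $k+1$, do the following for each pair $(\ell,\ell')$. Let $\varepsilon$ be the sign of $C_k(\ell,\ell')$, and append $|C_k(\ell,\ell')|$ copies of the triple
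$$\mathrm{exit}(\ell,\varepsilon),\quad \mathrm{entry}(\ell'),\quad \mathrm{exit}(\ell,-\varepsilon).$$
Here the exits are attached to port $\ell$ of bank $k$, and the entry to port $\ell'$ of bank $k+1$.

Among the exits that precede a given entry, those in earlier triples cancel in pairs. Only the first exit of its own triple remains. Therefore
$$\sum_{v<v'}\varepsilon(v)=C_k(\ell,\ell'), \tag{5}$$
where $v$ ranges over the exits attached to port $\ell$ of bank $k$, and $v'$ over the entries attached to port $\ell'$ of bank $k+1$.

• **Placement.** Let $I$ be the number of items, and $J$ the ordered set of their positions. Each $v\in J$ receives four integers.

- $\iota(v)\in[I]$ is the rank of its item in the list.
- $k(v)\in[T]$ is the bank that contains it, or to which it is attached.
- $a(v)$ is its offset if it lies in a bank, and $2\ell$ if it is a node attached to port $\ell$.
- $\tau(v)$ is $0$ for an entry, $1$ for a bank position, and $1+\varepsilon(v)$ for an exit.

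Put $E=2|J|^3$ and $G=|J|+(T+2)E+2$. For each $g=(g_1,g_2,g_3)$ in the grid
$$\Gamma=\{G,\dots,G+E\}\times\{0,\dots,E\}^2,$$
place $v$ at the location
$$\mathrm{pos}_g(v)=a(v)+g_1\iota(v)+g_2\tau(v)+g_3k(v).$$
The positions of a bank are then consecutive. If $v'$ is in a later item than $v$, then
$$\mathrm{pos}_g(v')-\mathrm{pos}_g(v)\ge G-|J|-2E-TE=2.$$
So the items appear in the intended order and do not touch. Location 1 is never used.

Let $N$ be one more than the largest location used by any $g\in\Gamma$. It is polynomially bounded. Every unused location in $[N]$ is a *blocker*, at which $p$ equals $0$ and $w$ equals $1$. This defines, for each $g$, a padding $\tilde f_g$ and a word $w^g$ of length $N$. The letter $w_v$ at $v\in J$ does not depend on $g$.

#### 3.2.3 Step 2.c: Recovering a rational function

For $S\subseteq J$, the value of the coalition $S$ in the padded instance is $W(S)/P(w^g_S)$, where
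$$W(S)=\sum_{x\in\Sigma^N}\tilde f_g(x)\,P(x)\,\mathbf 1[x_S=w^g_S].$$

**The numerator $W(S)$ does not depend on $g$.** A word that contributes to the sum is $0$ at every blocker. Its probability is the product of $P_{init}(0)$, of $P(0\mid0)^{N-1-|J|-I}$, and of one factor per item. That factor is the probability of going from $0$ through the letters of the item and back to $0$. None of these quantities involves $g$.

For the denominator, introduce variables $y,z,\theta$ and put
$$\mu_v=\lambda^{a(v)}y^{\iota(v)}z^{\tau(v)}\theta^{k(v)}.$$
For $v<v'$ in $J$, define the Laurent polynomials
$$Q_{v,v'}=\pi(w_{v'})+\big(\mathbf 1[w_v=w_{v'}]-\pi(w_{v'})\big)\frac{\mu_{v'}}{\mu_v},\qquad Q_{\bot,v}=\pi(w_v)+\big(P_{init}(w_v)-\pi(w_v)\big)\frac{\mu_v}{\lambda}.$$
For $S=\{v_1<\dots<v_s\}$, let $Q_S=Q_{\bot,v_1}Q_{v_1,v_2}\cdots Q_{v_{s-1},v_s}$.

At the point $(y,z,\theta)=(\lambda^{g_1},\lambda^{g_2},\lambda^{g_3})$ we have $\mu_v=\lambda^{\mathrm{pos}_g(v)}$. By (1) and the Markov property, $Q_S$ takes the value $P(w^g_S)$ there. Define
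$$F(y,z,\theta)=\sum_{S\subseteq J,\ |S|=3T}\frac{W(S)}{Q_S},\qquad \Delta=\prod_{v}Q_{\bot,v}\prod_{v<v'}Q_{v,v'} .$$

**Lemma 3.4.** *The product $H=\Delta F$ is a Laurent polynomial. Its coefficients can be computed in polynomial time with an oracle for $\mathtt{SHAP}(\mathcal M,\{P\})$.*

The proof combines two familiar devices. One is adding players to separate coalition sizes, as in Livshits et al. (2021) and Kara et al. (2024). The other is interpolating over the lengths of paths, as in Vadhan (2001).

*Proof.* Fix $g\in\Gamma$. Let $Z_s$ be the sum of the values of the coalitions $S\subseteq J$ of size $s$, so that $Z_{3T}=F(\lambda^{g_1},\lambda^{g_2},\lambda^{g_3})$.

Append blockers until the length is $N'\ge N$. A coalition containing a blocker has value $0$, because it conditions on a letter that the pattern forbids. Since location $N$ is a blocker, the value of each $S\subseteq J$ is multiplied by $P(0\mid0)^{N'-N}$. Location 1 is also a blocker, so by (2) its SHAP score is
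$$-P(0\mid0)^{N'-N}\sum_{s=0}^{|J|}\frac{s!}{N'(N'-1)\cdots(N'-s)}\,Z_s .$$
Multiplying by a known nonzero factor gives
$$\sum_{s=0}^{|J|} s!\,Z_s\prod_{j=s+1}^{|J|}(N'-j).$$
The products are polynomials in $N'$ of the distinct degrees $|J|-s$. Hence the scores for $N'=N,\dots,N+|J|$ determine every $Z_s$.

Each $Q_S$ is a subproduct of $\Delta$, so $H$ is a Laurent polynomial. The product $\Delta$ has at most $|J|^2$ factors, each with exponents of absolute value at most $|J|$. So every exponent in $H$ lies between $-E/2$ and $E/2$. We know the value of $H$ on a grid with $E+1$ distinct nonzero values per variable, and interpolation recovers it. All numbers involved have polynomial bit length. ∎

#### 3.2.4 Step 2.d: The leading pole is the inner product

**Lemma 3.5.** *The Laurent polynomial $\Delta(1,z,\theta)$ is nonzero, and*
$$\lim_{\theta\to0}\ \lim_{z\to1}\ (1-z)^{2T}F(1,z,\theta)=\kappa\,\langle f,f_A\rangle . \tag{6}$$
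*The inner limit is taken with $\theta$ an indeterminate. The rational $\kappa$ is nonzero, does not depend on $f$, and is computable in polynomial time.*

*Proof.* Set $y=1$ throughout.

• **The factors that vanish at $z=1$.** Consider each factor of $\Delta$ at $z=1$, as a Laurent polynomial in $\theta$.

- The factor $Q_{\bot,v}$ has constant term $\pi(w_v)\ne0$, since $k(v)\ge1$.
- If $k(v)\ne k(v')$, then $Q_{v,v'}$ has constant term $\pi(w_{v'})\ne0$.
- If $k(v)=k(v')$ and $w_v=w_{v'}$, then $Q_{v,v'}=\pi(w_v)+(1-\pi(w_v))\lambda^{a(v')-a(v)}$. Nodes carry the letter $0$ and bank positions do not. So either $v,v'$ are both nodes and the exponent is even, or they lie in the same bank and the expression is a transition probability. In both cases it is positive.
- If $k(v)=k(v')$ and $w_v\ne w_{v'}$, then $Q_{v,v'}=\pi(w_{v'})(1-\lambda^{a(v')-a(v)})$. This vanishes exactly when $a(v)=a(v')$.

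Two nodes have the same letter, and two positions of one bank have different offsets. So a factor vanishes exactly when its pair consists of a node and the port to which it is attached. Call such a pair *matched*.

For a port $b$ with an attached entry $e$ and an attached exit $e'$, we have
$$Q_{e,b}=\pi(w_b)(1-z),\qquad Q_{b,e'}=\pi(0)\big(1-z^{\varepsilon(e')}\big).$$
These zeros are simple, so $\Delta(1,z,\theta)\neq0$. Moreover
$$\lim_{z\to1}\frac{1-z}{Q_{e,b}}=\frac1{\pi(w_b)},\qquad \lim_{z\to1}\frac{1-z}{Q_{b,e'}}=\frac{\varepsilon(e')}{\pi(0)} . \tag{7}$$

• **The coalitions that survive.** The order of the pole of $1/Q_S$ at $z=1$ is the number of matched pairs of consecutive elements of $S$. Every matched pair enters or leaves a bank. A bank is an interval, so at most one consecutive pair of $S$ enters it and at most one leaves it. The order is therefore at most $2T$, and only coalitions of order $2T$ contribute to (6).

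Such a coalition contains, for each $k$, an entry of bank $k$, a port of bank $k$ and an exit of bank $k$. Since $|S|=3T$, it contains nothing else. Thus the contributing coalitions are exactly the sets
$$S=\{e_1<b_1<e_1'<e_2<b_2<e_2'<\dots<e_T<b_T<e_T'\},$$
where $b_k$ is a port $\ell_k$ of bank $k$, and the entry $e_k$ and the exit $e'_k$ are attached to it.

At $z=1$, each of the $T$ unmatched factors $Q_{\bot,e_1}$ and $Q_{e'_k,e_{k+1}}$ equals $\pi(0)$ plus a constant multiple of $\theta$. By (7), the contribution of $S$ to (6) is
$$W(S)\prod_{k=1}^T\frac{\varepsilon(e'_k)}{\pi(0)^2\,\pi(w_{b_k})}. \tag{8}$$

• **Their total weight.** Let $\kappa_0>0$ be the product of $P_{init}(0)$ and the probabilities of all transitions that do not touch a reading bank. The pattern fixes both ends of these transitions, so $\kappa_0$ is known and does not depend on $S$.

Consider the bank that reads $x_j$, and write $\ell=\ell_{k_j}$. The blockers on its two sides carry $0$. The coalition fixes the letter $u_\ell$ at offset $2\ell$, and $f$ reads the letter $x_j$ at offset $2m+1$. Summing over the other letters of the bank gives
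$$P^{2\ell}(u_\ell\mid0)\,P^{2m+1-2\ell}(x_j\mid u_\ell)\,P(0\mid x_j)=\pi(u_\ell)\,\psi_\ell(x_j).$$
The ports of the $T-n$ silent banks carry the letter $1$. Hence (8) equals
$$\frac{\kappa_0}{\pi(0)^{2T}\pi(1)^{T-n}}\ \prod_{k=1}^T\varepsilon(e'_k)\ \sum_{x\in\Sigma^n}f(x)\prod_{j=1}^n\psi_{\ell_{k_j}}(x_j).$$

Fix the ports $\ell_1,\dots,\ell_T$ and sum over the entries and exits. The nodes $e_1$ and $e'_T$ are forced, and $\varepsilon(e'_T)=1$. The pairs $e'_k<e_{k+1}$ are chosen independently for $k<T$. By (5), the signs sum to $\prod_{k<T}C_k(\ell_k,\ell_{k+1})$.

Summing over the ports now gives the matrix product in (4), which is $f_A(x)/c$. This proves (6) with
$$\kappa=\frac{\kappa_0}{c\,\pi(0)^{2T}\pi(1)^{T-n}}.\qquad∎$$

*Proof of theorem 3.1.* It remains to compute the limit (6). We obtain $H$ from lemma 3.4, and $\Delta$ by multiplying out its factors. Set $y=1$ and expand both in powers of $1-z$.

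Let $\delta(1-z)^{\nu}\theta^{\nu'}$ be the term of $\Delta$ with the least $\nu$ and, subject to that, the least $\nu'$. Here $\nu\le|J|^2$ is the number of matched pairs. Since $H=\Delta F$, the limit (6) is the coefficient of $(1-z)^{\nu-2T}\theta^{\nu'}$ in $H$, divided by $\delta$. Dividing by $\kappa$ gives $\langle f,f_A\rangle$ in polynomial time. ∎

• **Note.** The reduction outputs a linear combination of SHAP scores, with coefficients of polynomial bit length that do not depend on $f$. When $\langle f,f_A\rangle$ is an integer, polynomially many bits of each score are therefore enough. The theorem does not rule out inverse-polynomial additive error, which sampling achieves for bounded models that can be evaluated efficiently.

## 4 $\mathtt{SHAP}(\mathtt{REP},\{P\})$ and $\mathtt{SHAP}(\texttt{d-D},\{P\})$ are #P-hard

We now take $\Sigma=\{0,1\}$. Our example is the test of whether a word is a repeated block.

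**Definition 4.1.** For $x\in\{0,1\}^{km}$, let $\mathrm{rep}_{k,m}(x)=1$ if $x=\xi^k$ for some $\xi\in\{0,1\}^m$, and $0$ otherwise. The class $\mathtt{REP}_k$ consists of all paddings of the functions $\mathrm{rep}_{k,m}$, and $\mathtt{REP}=\bigcup_k\mathtt{REP}_k$.

These classes are closed under padding. We use the Exponential Time Hypothesis (ETH) in the form given by the sparsification lemma (Impagliazzo et al., 2001): for some $\eta>0$, satisfiability of 3-CNFs with $M$ clauses cannot be decided in time $O(2^{\eta M})$.

**Theorem 4.2.** *Let $P\in\mathtt{MARKOV}$ be any fixed homogeneous binary chain with dependent symbols.*

1. *For models in $\mathtt{REP}$, every conditional expectation $V(S)$ can be computed in polynomial time, under every chain in $\mathtt{MARKOV}$.*
2. *$\mathtt{SHAP}(\mathtt{REP},\{P\})$ is #P-hard.*
3. *Under ETH there is $\gamma>0$ such that, for every sufficiently large $k$, $\mathtt{SHAP}(\mathtt{REP}_k,\{P\})$ cannot be solved in time $O(N^{\gamma k})$ on words of length $N$.*

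We first state the consequences for circuits. The *scope* of a gate is the set of variables below it. A circuit is d-D if the inputs of each AND gate have disjoint scopes and the inputs of each OR gate are mutually exclusive. We call a d-D circuit a *$k$-interval circuit* if:

- it is built from literals by binary AND and OR gates;
- the two inputs of each OR gate have the same scope, and the output has scope $[N]$;
- every scope is a union of at most $k$ intervals of $[N]$.

**Corollary 4.3.** *Let $P$ be as in theorem 4.2.*

1. *SHAP under $P$ is #P-hard for d-D circuits. It is #P-hard for OBDDs with at most two decision nodes per variable, when the variable order is part of the input. It is also #P-hard for 2-CNFs in which each variable occurs at most once.*
2. *For $k$-interval circuits with $s$ gates, SHAP under any chain in $\mathtt{MARKOV}$ takes $s\cdot N^{O(k)}$ arithmetic operations. Under ETH the exponent of the running time must be $\Omega(k)$, even for the fixed chain $P$ and $s=O(N)$.*

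The proof is in appendix C. All these classes are tractable under independence (Van den Broeck et al., 2021; Arenas et al., 2023). So for d-D circuits, homogeneous binary chains in $\mathtt{MARKOV}$ obey a dichotomy: the problem is in FP if $\lambda=0$, and #P-hard otherwise.

### 4.1 Proof of theorem 4.2: Reduction strategy

• **Conditional expectations.** The denominator $P(w_S)$ is a product of transition probabilities, so consider the numerator. The pattern and the event $X_S=w_S$ constrain only single positions. Summing out all positions other than $r_1,\dots,r_{km}$ therefore puts the numerator in the form
$$\sum_{x\in\{0,1\}^{km}}\mathrm{rep}_{k,m}(x)\ \phi_0(x_1)\,\phi_{km}(x_{km})\prod_{j=1}^{km-1}\phi_j(x_j,x_{j+1}),$$
where each $\phi_j$ is obtained by multiplying $2\times2$ matrices.

Substitute $x=\xi^k$ and put $\xi_{m+1}=\xi_1$. Every factor is now a function of $(\xi_t,\xi_{t+1})$ for some $t\in[m]$. Multiply the factors belonging to $t$ entrywise into a $2\times2$ matrix $\Phi_t$. The numerator is $\operatorname{tr}(\Phi_1\cdots\Phi_m)$, which proves item 1.

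• **Hardness.** We use the usual encoding of satisfiability as an intersection of automata (see, e.g., Fernau and Krebs, 2017). Take a 3-CNF with $M$ clauses and $m\le3M$ variables. Split its clauses into $k$ groups of size at most $\lceil M/k\rceil$.

Let $A$ be a deterministic automaton that reads $k$ blocks of $m$ bits. On block $t$, it remembers which clauses of group $t$ are satisfied so far. It gives weight zero unless all of them are satisfied at the end of the block. Its width is at most $2^{\lceil M/k\rceil}$, and $\langle\mathrm{rep}_{k,m},f_A\rangle$ is the number of satisfying assignments.

With $k=M$ the automaton has width 2, so $\mathtt{INNER}(\mathtt{REP})$ is #P-hard. Theorem 3.1 gives item 2.

• **The exponent.** For fixed $k$, this instance has size $R\le\mathrm{poly}(M)\,4^{M/k}$. The reduction of section 3.2 runs in time $O(R^{c_0})$, where $c_0$ does not depend on $k$, and it queries only models in $\mathtt{REP}_k$. An $O(N^{\gamma k})$ algorithm would therefore decide satisfiability in time
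$$O\big(R^{c_0(1+\gamma k)}\big)\le\mathrm{poly}(M)\cdot2^{2c_0(1/k+\gamma)M}.$$
For $\gamma=\eta/(8c_0)$ and $k\ge1/\gamma$, this contradicts ETH. ∎

## 5 Automata of width $d$ need $2^{\Theta(n/d)}$ calls

The automata of lemma 3.2, like those of Marzouk and de la Higuera, remember a position, so their width grows with $n$. Under independence, $2n$ expectations under product distributions suffice (Van den Broeck et al., 2021; Barceló et al., 2025), and these have width 1. We now determine how far the width can be reduced under a Markov chain.

A *width-$d$ algorithm* is a deterministic algorithm that knows $P$, $w$ and $i$, and must output $\mathrm{SHAP}(f,w,i,P)$ for an unknown $f:\Sigma^n\to[0,1]\cap\mathbb Q$. It may adaptively request $\langle f,f_A\rangle$ for automata $A$ of width at most $d$. Its running time is unrestricted. Such calls include expectations under $d$-state HMMs. For $d\ge|\Sigma|$, they also include every value $V(S)$ under every Markov chain.

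**Theorem 5.1.** *Let $w\in\Sigma^n$ and $i\in[n]$ be arbitrary.*

1. *If $P$ is sticky and $b=\big\lfloor (n-|\Sigma|)/(4|\Sigma|^2d)\big\rfloor\ge1$, then every width-$d$ algorithm makes at least $2^b$ calls in the worst case.*
2. *If $P\in\mathtt{MARKOV}$ and $d\ge2|\Sigma|$, then some width-$d$ algorithm makes at most $n\,2^{\lceil4|\Sigma|n/d\rceil}$ calls.*

Thus, under a sticky chain, polynomially many calls suffice exactly when $d=\Omega(n/\log n)$. In particular, exponentially many Markov expectations of the model are needed to determine one score. The proof is in appendix D.

## 6 Conclusion

Among classes closed under padding, the theorem of Marzouk and de la Higuera extends exactly to the models whose expectations are tractable under hidden Markov models. Their method is therefore complete: whenever SHAP under Markov chains is tractable for such a class, it can be computed through inner products with weighted automata. For binary features, fixing a homogeneous chain or weakening its dependence does not enlarge the tractable family, unless the dependence disappears entirely.

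Over larger alphabets, theorem 3.1 characterizes $\mathtt{SHAP}(\mathcal M,\mathtt{MARKOV})$, but it treats an individual chain only when that chain is sticky. Classifying the other fixed chains remains open.

## A Proof of lemma 2.2

The law of a $d$-state HMM is computed by a WA of width $d$. This gives one direction.

For the other, store the sign of the current path in the state. This writes $f_A$ as a difference of two automata with nonnegative weights, so we may assume that $A$ is nonnegative. Put
$$b_n=\beta,\qquad b_{j-1}=\sum_\sigma A_{j,\sigma}b_j,\qquad Z=\alpha^Tb_0.$$
If $Z=0$, then $f_A=0$. Otherwise, start in state $q$ with probability $\alpha(q)b_0(q)/Z$. At step $j$, move from $q$ to $q'$ and emit $\sigma$ with probability
$$A_{j,\sigma}(q,q')\,b_j(q')/b_{j-1}(q).$$
States with $b_{j-1}(q)=0$ are never reached. The factors telescope, so the emitted word has law $f_A/Z$. Taking the triples $(j,q',\sigma)$ as hidden states gives an HMM under which $\langle f,f_A\rangle=Z\cdot\mathbb E[f]$. ∎

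## B Proof of lemma 3.3

Let $A$ have width $d$, and put $m=2(|\Sigma|-1)d^2$. Split $[m]$ into equal groups, one for each pair $(q,q')\in[d]^2$. Choose the letters $u_\ell$ so that every nonzero letter occurs twice in each group.

• **The vectors $\psi_\ell$ of a group span $\mathbb Q^\Sigma$.** Let $\mathbf e_a$ be the unit vector of the letter $a$. By (1),
$$P^t(\cdot\mid a)=\lambda^t\mathbf e_a+(1-\lambda^t)\pi.$$
For two distinct values of $t$, the span of these vectors contains $\mathbf e_a$ and $\pi$. So the span of the vectors $P^{2m+1-2\ell}(\cdot\mid u_\ell)$ of a group contains $\pi$ and every $\mathbf e_a$ with $a\ne0$. Since $\pi(0)>0$, it is the whole space. The remaining factors in (3) only rescale vectors and coordinates by positive numbers.

• **Diagonal form.** By solving linear systems, write
$$A_{j,\sigma}(q,q')=\sum_{\ell\in\text{group}(q,q')}\gamma_{j,\ell}\,\psi_\ell(\sigma)\qquad\text{for all }\sigma.$$
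For $\ell$ in group $(q,q')$, set $L_j(q,\ell)=\gamma_{j,\ell}$ and $R(\ell,q')=1$. All other entries of $L_j$ and $R$ are zero. Then $A_{j,\sigma}=L_j\Psi_\sigma R$, and so
$$f_A(x)=B_0\Psi_{x_1}B_1\cdots\Psi_{x_n}B_n,$$
where $B_0=\alpha^TL_1$, $B_j=RL_{j+1}$ for $0<j<n$, and $B_n=R\beta$. Clear the denominators of each $B_j$, and collect the resulting scalars in $c$.

• **Small entries.** By binary expansion, an integer matrix can be written as $B=\sum_{t=0}^{s}2^{s-t}E_t$, where the $E_t$ have entries in $\{-1,0,1\}$. Horner's rule gives
$$B=\begin{pmatrix}\mathrm{Id}&0\end{pmatrix}\begin{pmatrix}\mathrm{Id}&E_0\\0&2\,\mathrm{Id}\end{pmatrix}\cdots\begin{pmatrix}\mathrm{Id}&E_s\\0&2\,\mathrm{Id}\end{pmatrix}\begin{pmatrix}0\\\mathrm{Id}\end{pmatrix}.$$
Factor each $B_j$ in this way. Insert an identity matrix between consecutive constant factors, and a $1\times1$ identity at each end. The result has the form (4) and polynomial size. ∎

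## C Proof of corollary 4.3

• **OBDDs and d-D circuits.** Take a model in $\mathtt{REP}$. First test the positions fixed by its pattern. Then, for $t=1,\dots,m$, test that the $k$ positions carrying $\xi_t$ are equal. This is an OBDD with at most two decision nodes per variable, and hence a d-D circuit of linear size. Theorem 4.2 gives hardness.

• **Read-once 2-CNFs.** This class is closed under padding, since unit clauses are allowed. Given a graph without isolated vertices, create one variable for each pair of a vertex and an incident edge. List the variables vertex by vertex. For each edge, take the disjunction of its two variables as a clause.

An automaton of width 2 checks that the variables of each vertex are equal. Its inner product with the formula is the number of vertex covers. This is the counting problem for monotone 2-CNFs, which is #P-hard (Valiant, 1979). Now apply theorem 3.1.

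• **The upper bound for $k$-interval circuits.** We use the classical intersection of a grammar with an automaton (Bar-Hillel et al., 1961; Seki et al., 1991). For circuits with $k=1$, it appears in Zhang et al. (2025).

Let $A$ have width $d$. For $0\le j\le N$, cut $j$ lies between positions $j$ and $j+1$, and carries a state $q_j$. For a scope $U$, let $\partial U$ be the set of cuts adjacent to exactly one position of $U$. Then $|\partial U|\le2k$.

For a gate with scope $U$, keep a table indexed by the states on $\partial U$. An entry is the sum of
$$\prod_{j\in U}A_{j,x_j}(q_{j-1},q_j)$$
over the assignments $x_U$ that satisfy the gate, and over the states at the cuts interior to $U$.

The tables of literals are transition matrices. At an OR gate, add the two tables. At an AND gate with input scopes $U_1$ and $U_2$, multiply the tables and sum over the states on $\partial U_1\cap\partial U_2$. This costs $O(d^{4k})$ operations per gate. Multiplying the output table by $\alpha$ and $\beta$ gives $\langle f,f_A\rangle$. Lemma 3.2, with $d=2(N+1)$, gives the claimed bound.

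• **The lower bound for $k$-interval circuits.** Take a model in $\mathtt{REP}_k$. Split $[N]$ into $k$ intervals, each containing one copy of $\xi$. We build a circuit whose current scope is always a union of prefixes of these intervals.

For $t=1,\dots,m$, first extend each prefix until just before its copy of $\xi_t$. To add a fixed position, conjoin the required literal. To add an ignored position $j$, conjoin $x_j\vee\neg x_j$. Then form two chains of $k$ AND gates from the current gate. One conjoins the $k$ copies of $\xi_t$, and the other conjoins their negations. Join the two chains by an OR gate. After $t=m$, add the remaining positions in the same way as before.

This is a $k$-interval circuit with $O(N)$ gates. Item 3 of theorem 4.2 completes the proof. ∎

## D Proof of theorem 5.1

### D.1 The lower bound

We use the rank method of Nisan (1991), with an interleaved partition of the positions.

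• **The calls must span the SHAP functional.** By (2), $\mathrm{SHAP}(f,w,i,P)=\langle f,h\rangle$, where
$$h(x)=P(x)\sum_{S\subseteq[n]}\frac{c_S\,\mathbf 1[x_S=w_S]}{P(w_S)}.$$
The coefficient $c_S$ is nonzero, and depends only on $|S|$ and on whether $i\in S$.

Run the algorithm on the constant function $1/2$, and let $A_1,\dots,A_K$ be its calls. Suppose $h$ were outside the span of $f_{A_1},\dots,f_{A_K}$. Then some rational $f'$ would be orthogonal to all of them but not to $h$. For a small rational $\epsilon>0$, the function $1/2+\epsilon f'$ would give the same answers and have a different score. So $h$ lies in the span.

• **Passing from words to coalitions.** The function $1/P(x)$ has an automaton of width $|\Sigma|$. Hence $h/P$ is a sum of $K$ automata of width $d'=|\Sigma|d$.

Choose letters $\bar w_j\ne w_j$. Let $x^U$ agree with $w$ on $U$ and with $\bar w$ elsewhere. Möbius inversion gives
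$$\frac{c_S}{P(w_S)}=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\,\frac{h(x^U)}{P(x^U)}.$$
This operation preserves width. For an automaton with matrices $B_{j,\sigma}$, use $B_{j,w_j}-B_{j,\bar w_j}$ when $j\in S$, and $B_{j,\bar w_j}$ otherwise. So $S\mapsto c_S/P(w_S)$ is a sum of $K$ automata of width $d'$ that read the indicator word of $S$.

• **A matrix of large rank.** Some letter $a$ occurs in $w$ at $n/|\Sigma|-1\ge4bd'$ or more positions other than $i$. From these positions, form groups $G_1<\dots<G_{2b}$ of size $2d'$ each. Consider the coalitions $S=\{s_1,\dots,s_{2b}\}$ with $s_t\in G_t$. They all have the same coefficient $c_S$, and by (1),
$$\frac1{P(w_S)}=\frac1{P(X_{s_1}=a)}\prod_{t=1}^{2b-1}\rho(s_t,s_{t+1}),\qquad \rho(s,s')=\frac{\lambda^s}{\pi(a)\lambda^s+(1-\pi(a))\lambda^{s'}}.$$

Cut the sequence between $G_{2t-1}$ and $G_{2t}$, for each $t\in[b]$. Assign the $b+1$ resulting segments alternately to rows and to columns. This arranges the numbers $c_S/P(w_S)$ in a matrix.

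The factors $1/P(X_{s_1}=a)$ and $\rho(s_{2t},s_{2t+1})$ each lie within one segment, so they only rescale rows and columns by nonzero numbers. What remains is a Kronecker product of the $b$ matrices $(\rho(s,s'))_{s\in G_{2t-1},\,s'\in G_{2t}}$, some of them transposed. Each is a Cauchy matrix with rescaled rows, and is nonsingular because the powers of $\lambda$ are distinct. The rank is therefore $(2d')^b$.

An automaton of width $d'$ contributes rank at most $(d')^b$. Indeed, once its states at the $b$ cuts are fixed, its weight is a function of the row times a function of the column. Hence $K(d')^b\ge(2d')^b$, that is, $K\ge2^b$. ∎

### D.2 The upper bound

Split $[n]$ into consecutive windows of length $L=\lfloor d/(2|\Sigma|)\rfloor$, the last one possibly shorter. Since $L\ge d/(4|\Sigma|)$, there are at most $\lceil4|\Sigma|n/d\rceil$ windows.

Take one of the $n$ automata of lemma 3.2, and partition its runs according to the set of windows in which a position is selected. For a fixed set, forbid selections in the other windows. At the end of each window of the set, require that the last selected position lies in that window. This keeps exactly the runs of the given part.

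At any time, the last selected position then lies in the current window or in the most recent earlier window of the set. If there is no such earlier window, it may instead be undefined. So at most $2L$ values are needed at each position, and the restricted automaton has width at most $2|\Sigma|L\le d$.

Summing over all sets of windows recovers each of the $n$ inner products of lemma 3.2 with at most $2^{\lceil4|\Sigma|n/d\rceil}$ calls. ∎
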